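# Random Dimension Large Sample Size Asymptotics for Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $k$ independent standard Gaussian vectors whose common dimension is an independent negative binomial or discrete Pareto-like variable of order $n$. Christoph and Ulyanov gave second order expansions for one length or one distance. We construct expansions of every order $p$ for the joint distribution of all lengths and, for each pair, its distance or its angle. With non-random or mixed scaling, the remainder over rectangles is $O((\log(ek)/n)^{p/2})$ uniformly in $k$, provided that the negative binomial shape parameter exceeds $p/2$. The Student and Laplace approximations hold if and only if $\log k=o(n)$. The normal approximation under random scaling holds if and only if $\log k=o(n^{1/3})$.

**Keywords:** HDLSS data · Random dimension · Chebyshev–Edgeworth and Cornish–Fisher expansions · Multivariate Student and Laplace laws

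## 1 Lengths, Distances and Angles of a Gaussian Sample

Hall, Marron and Neeman [13] showed that a fixed number of Gaussian vectors of large dimension nearly form a regular simplex. We study the joint fluctuations around this simplex when the dimension is random and the number of vectors is arbitrary.

Let $\mathbf X_1,\dots,\mathbf X_k$ be independent with law $\mathcal N(\mathbf 0_m,\mathrm I_m)$. Let $\mathcal E$ be the set of pairs $e=\{i,j\}$, and let $\theta_e$ be the angle between $\mathbf X_i$ and $\mathbf X_j$. The normalized **lengths** are
$$Z_i=\sqrt2\,\big(\|\mathbf X_i\|/\sqrt m-1\big).$$
For each pair we select in advance either its **distance** or its **angle**:
$$Z_e=\sqrt2\,\big(\|\mathbf X_i-\mathbf X_j\|/\sqrt{2m}-1\big)\qquad\text{or}\qquad Z_e=\theta_e-\pi/2 .$$
The resulting vector $\mathbf Z_m=(Z_a)$ has $d=k(k+1)/2$ coordinates. It determines the sample up to an orthogonal map.

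Now replace $m$ by a random variable $N_n$, $n\ge2$, independent of the Gaussian entries. We use the two models of Christoph and Ulyanov [8].

i) The negative binomial dimension, with $r>0$ and $g_n=r(n-1)+1$:
$$\mathbb P(N_n=m)=\frac{\Gamma(m+r-1)}{\Gamma(m)\Gamma(r)}\,n^{-r}\Big(1-\frac1n\Big)^{m-1},\quad m=1,2,\dots\tag{1}$$

ii) The discrete Pareto-like dimension, with $s>0$ and $g_n=n$:
$$\mathbb P(N_n\le m)=\big(m/(s+m)\big)^n,\quad m=1,2,\dots\tag{2}$$

Our statistic is
$$\mathbf T_n=g_n^{\gamma}N_n^{1/2-\gamma}\,\mathbf Z_{N_n},$$
where $\gamma=1/2,\,0,\,-1/2$ gives non-random, random and mixed scaling, respectively.

Theorems 1 and 2 of [8] treat one length or one distance, with two correction terms. The remainder is $O(n^{-3/2})$ in model (2). In model (1) it is $O(n^{-\min\{r,3/2\}})$, with a logarithm at $r=3/2$, and mixed scaling is treated for $r=2$. One angle is considered in [7]. These papers build on [2, 6]. The later work [9] also concerns second order expansions.

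Results for many coordinates are available for sums of a non-random number $m$ of vectors. For log-concave summands with non-degenerate covariance, Fang and Koike [10] obtained the normal approximation over rectangles with error $O((\log^3d/m)^{1/2}\log m)$. They showed that this is optimal up to the last factor. For bounded summands that factor is removed in [1, 5]. Koike [15] obtained one correction term under Stein kernel conditions, with remainder $O(m^{-1}\log^3d\,\log m)$. See [18] for expansions for maxima, and [4, 14] for limit laws of extreme angles and distances.

Put $L=\log(ek)$. We extend the two theorems of [8] to every order and to the whole vector $\mathbf T_n$. For $\gamma=\pm1/2$, the only cost of passing from one coordinate to all of them is that $n$ becomes $n/L$ in the remainder. The random dimension thus replaces the usual $\log^3 k$ by $\log k$, and this is best possible. As in [8], the exponent of the remainder in model (1) is limited by $r$.

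Section 2 gives expansions for non-random dimension, and Sect. 3 transfers them to random dimension. The main theorems are stated in Sects. 4 and 5, and their sharpness in Sect. 6. Section 7 contains the proofs.

## 2 Joint Approximation in Non-Random Dimension

Throughout, $p\ge1$ is an integer and $h=m^{-1/2}$. Rectangles are products of closed, possibly unbounded intervals. The vector $\mathbf G=(G_a)$ is standard normal in $\mathbb R^d$, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Constants $C,c>0$ may depend on the order of the expansion and on $r$ or $s$. They never depend on $k,m,n$ or the sets considered.

For $m\ge2$, transform each length and each *angle* increasingly into a standard normal variable. Call these normal scores $\zeta_i$ and $\zeta_e$. The $\zeta_i$ are independent of each other and of $(\zeta_e)_{e\in\mathcal E}$. By the law of cosines,
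$$\sqrt m\,\mathbf Z_m=\Xi(\zeta,m)$$
for a map $\Xi$ such that $\Xi_i$ depends only on $z_i$, and $\Xi_e$ only on $z_i,z_j,z_e$. Let $\bar z_a$ be one plus the sum of the absolute values of these arguments of $\Xi_a$.

**Proposition 1.** *There are polynomials $\pi_{a,j}$ of degree at most $j+1$ in the arguments of $\Xi_a$ such that, for every $p$,*
$$\Big|\Xi_a(z,m)-\sum_{j=0}^{p-1}h^j\pi_{a,j}(z)\Big|\le Ch^p\,\bar z_a^{\,p+1}\qquad\text{if }\bar z_a\le c\sqrt m.\tag{3}$$

Denote the vector of these sums by $\Pi_p(z,m)$. For a length and for an angle, the series begin with
$$z+h\frac{z^2-4}{6\sqrt2}-h^2\frac{z^3+2z}{36}\qquad\text{and}\qquad z-h^2\frac{z^3-9z}{12}.\tag{4}$$
For a length, the coefficient of $z^4$ in $\pi_{i,3}$ is $13/(2160\sqrt2)$. For a distance, $\pi_{e,0}=(z_i+z_j)/2+z_e/\sqrt2$.

The dependence between the angles has an expansion whose remainder does not involve $k$ at all.

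**Proposition 2.** *There are polynomials $c_0=1,c_1,c_2,\dots$ in $(z_e)_{e\in\mathcal E}$ with the following property. Put $K_p(z,m)=\sum_{j<p}h^jc_j(z)$. For all $p\geq 1$, $k,m\ge2$ and all products $B=\prod_eB_e$ of Borel sets,*
$$\big|\mathbb P((\zeta_e)\in B)-\mathbb E\big[\mathbf 1\{(G_e)\in B\}K_p(\mathbf G,m)\big]\big|\le Cm^{-p/2}.$$

The construction gives
$$c_1=-\sum_{\triangle}\prod_{e\in\triangle}z_e,\qquad c_2=\tfrac12[c_1^2]+\sum_{\square}\prod_{e\in\square}z_e .$$
The sums run over triangles and four-cycles, and $[c_1^2]$ is $c_1^2$ multiplied out with each $z_e^2$ replaced by $z_e^2-1$. For $k=1$ we set $K_p=1$. The leading role of triangles is known from random geometric graphs, see Bubeck, Ding, Eldan and Rácz [3].

For real $m\ge1$, the two expansions define the signed measure
$$\nu_{m,p}(A)=\mathbb E\big[\mathbf 1\{\Pi_p(\mathbf G,m)\in A\}\,K_p(\mathbf G,m)\big].$$

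## 3 A Transfer Proposition

Given smooth functions $f_j$ on $(0,\infty)$, put
$$w_{n,p}(m)=\frac1m\sum_{0\le j<p/2}m^{-j}f_j(m/g_n).$$

**Assumption A.** *For some $r>0$ and $\omega(y)=\min\{y^r,1/y\}$, we have $|y^lf_j^{(l)}(y)|\le C\omega(y)$ for $0\le l\le p$ and $j<p/2$. Moreover,*
$$|\mathbb P(N_n=m)-w_{n,p}(m)|\le Cm^{-1-p/2}\omega(m/g_n),\qquad m=1,2,\dots$$

The approximation and its error are
$$\Psi_{n,p}(A)=\int_1^\infty\nu_{m,p}\big((m/g_n)^\gamma A\big)\,w_{n,p}(m)\,dm,\qquad \Delta_{n,p}=\sup_{A\text{ rectangle}}\big|\mathbb P(\mathbf T_n\in A)-\Psi_{n,p}(A)\big|.$$
Set $L_\gamma=L$ for $\gamma=\pm1/2$ and $L_0=L^{1+2/p}$, and let
$$\rho_{p,r}(x)=\begin{cases}x^{\min\{r,p/2\}},&r\ne p/2,\\ x^{p/2}\log(e+1/x),&r=p/2.\end{cases}$$

**Proposition 3.** *Under Assumption A, $\Delta_{n,p}\le C\rho_{p,r}(L_\gamma/g_n)$ for all $k\ge1$ and $\gamma\in\{1/2,0,-1/2\}$. The constant depends only on $p$, $r$ and the constants in the assumption.*

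In both models $N_n/g_n$ converges in law to a variable $Y$ with density $f_0(y)/y$. Take $Y$ independent of the Gaussian vector $\mathbf V=(\pi_{a,0}(\mathbf G))$. Then $\Psi_{n,1}$ differs from the law of $Y^{-\gamma}\mathbf V$ by at most $\mathbb P(Y<1/g_n)\le Cg_n^{-r}$.

## 4 The Case of Negative Binomial Dimension

Put $t=1/g_n$ and $y=m/g_n$. Formula (1) becomes
$$m\,\mathbb P(N_n=m)=\frac{(ry)^r}{\Gamma(r)}\cdot\frac{\Gamma(m+r-1)}{\Gamma(m)\,m^{r-1}}\cdot\frac{(1+(r-1)t)^{1-r}\,e^{-y\beta(t)}}{1-t},\tag{5}$$
where $\beta(t)=t^{-1}\log\frac{1+(r-1)t}{1-t}$. Expand the second factor in $1/m$ and the third in $t$, and substitute $t=y/m$. Let $f_j(y)$ be the coefficient of $m^{-j}$. In particular,
$$f_0(y)=\frac{(ry)^re^{-ry}}{\Gamma(r)},\qquad f_1(y)=\frac{r-2}{2}\big(r(y-1)^2-1\big)f_0(y).$$

**Theorem 1.** *Let $N_n$ be given by (1) with $r>0$, and let $p\ge1$. For all $n\ge2$ and $k\ge1$ the following bounds hold with $C=C(p,r)$.*

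(i) **Student approximation.** *If $\gamma=1/2$, then $\Delta_{n,p}\le C\rho_{p,r}(L/n)$.*

(ii) **Normal approximation.** *If $\gamma=0$, then $\Delta_{n,p}\le C\rho_{p,r}(L^{1+2/p}/n)$.*

(iii) **Generalized Laplace approximation.** *If $\gamma=-1/2$, then $\Delta_{n,p}\le C\rho_{p,r}(L/n)$.*

The names refer to the law of $Y^{-\gamma}\mathbf V$. In (i) it is a multivariate Student law with $2r$ degrees of freedom.

*Remark 1.* Let $k=1$. Inversion of (4) on $|z|\le m^{1/10}$ gives, uniformly in $b$,
$$\nu_{m,3}((-\infty,b])=\Phi(b)-\varphi(b)\Big(\frac{b^2-4}{6\sqrt{2m}}+\frac{b^5-16b^3+24b}{144\,m}\Big)+O(m^{-3/2}).$$
So $k=1$, $p=3$ yields second order expansions with the remainders of [8]. The same polynomials appear in [8, (14)] with a plus sign, which should be a minus; recall that $\mathbb P(\chi_m^2\le m)>1/2$. For $r>3/2$, every $p\ge4$ improves the rate of [8] already for $k=1$.

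## 5 The Case of Discrete Pareto-Like Dimension

Now put $t=1/m$ and $y=m/n$. For $m\ge2$, formula (2) gives
$$m\,\mathbb P(N_n=m)=t^{-1}\big(e^{-\beta_1(t)/y}-e^{-\beta_2(t)/y}\big),\tag{6}$$
where $\beta_1(t)=t^{-1}\log(1+st)$ and $\beta_2(t)=t^{-1}\log(1+st/(1-t))$. Let $f_j(y)$ be the coefficient of $t^j$. Then
$$f_0(y)=\frac sy\,e^{-s/y},\qquad f_1(y)=(s-1)\Big(\frac s{2y}-1\Big)f_0(y).$$

**Theorem 2.** *Let $N_n$ be given by (2) with $s>0$, and let $p\ge1$. For all $n\ge2$ and $k\ge1$ the following bounds hold with $C=C(p,s)$.*

(i) **Laplace approximation.** *If $\gamma=1/2$, then $\Delta_{n,p}\le C(L/n)^{p/2}$.*

(ii) **Normal approximation.** *If $\gamma=0$, then $\Delta_{n,p}\le CL(L/n)^{p/2}$.*

(iii) **Scaled Student approximation.** *If $\gamma=-1/2$, then $\Delta_{n,p}\le C(L/n)^{p/2}$.*

## 6 The Admissible Growth of the Sample Size

**Theorem 3.** *Let $N_n$ be given by (1) or (2), let $k=k_n$, and let $n\to\infty$.*

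(i) *For $\gamma=\pm1/2$, $\Delta_{n,1}\to0$ if and only if $\log k=o(n)$. For $\gamma=0$, $\Delta_{n,1}\to0$ if and only if $\log k=o(n^{1/3})$.*

(ii) *Let $\gamma=\pm1/2$ and $p\in\{1,2,3\}$, with $r>p/2$ in model (1). If $k\to\infty$ and $\log k=o(n)$, then $\Delta_{n,p}$ has exact order $(L/n)^{p/2}$.*

## 7 Proofs

### 7.1 Proof of Proposition 1

We use the change of variable from Temme's uniform inversion method [17]. A normalized length or angle has a log-concave density $f$ proportional to $\psi(u)e^{-mI(u)}$. For a length,
$$I(u)=\frac u{\sqrt2}+\frac{u^2}4-\log\Big(1+\frac u{\sqrt2}\Big),\qquad \psi(u)=\Big(1+\frac u{\sqrt2}\Big)^{-1}.$$
For an angle, $I(u)=-\log\cos u$ and $\psi(u)=\cos^{-2}u$. In both cases $I(u)=u^2/2+O(u^3)$.

Put $t=1/m$. We construct $W(w,t)=\sum_{j\le p}t^jW_j(w)$, analytic near zero, and constants $\beta_j$ such that
$$I(W)-t\log\big(\psi(W)\,\partial_wW\big)=w^2/2+\sum_{j=1}^p\beta_jt^j+O(t^{p+1}).$$
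Let $W_0$ be the analytic solution of $I(W_0)=w^2/2$ with $W_0'(0)=1$. At order $t^j$, the equation says that $I'(W_0)W_j$ equals $\beta_j$ plus an analytic function determined by $W_0,\dots,W_{j-1}$. Choose $\beta_j$ so that this sum vanishes at zero. Since $I'(W_0)$ has a simple zero there, $W_j$ is analytic.

For small $c$, large $m$ and $|w|\le3c$, it follows that
$$f(W)\,\partial_wW=\kappa_mh^{-1}\varphi(w/h)\,(1+O(t^p))$$
with a constant $\kappa_m$. By log-concavity, the mass beyond $W(\pm3c,t)$ is at most the value of $f/|(\log f)'|$ at that point, which is $O(\kappa_m\varphi(3c/h))$. Hence $\kappa_m=1+O(t^p)$. For $|z|\le2c/h$, the masses on the two sides of $W(hz,t)$ are therefore $\Phi(z)(1+O(t^p))$ and $\bar\Phi(z)(1+O(t^p))$. So the normal score of $W(hz,t)$ is $z+O(t^p)$. By monotonicity,
$$\Xi_a(z,m)=h^{-1}W(hz,h^2)+O(h^{2p}),\qquad |z|\le c/h.\tag{7}$$

For a distance, put $x_i=\|\mathbf X_i\|/\sqrt m$. Then
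$$\|\mathbf X_i-\mathbf X_j\|^2/(2m)=(x_i^2+x_j^2)/2+x_ix_j\sin(\theta_e-\pi/2).$$
Thus (7) also holds for a distance, with an analytic function $W$ of $hz_i,hz_j,hz_e,h^2$ that vanishes at the origin. Taylor's formula in $h$ proves (3), and the recursion gives the stated coefficients. ∎

### 7.2 Proof of Proposition 2

Regard subsets $H\subset\mathcal E$ as graphs. Call $H$ a *core* if it has no vertex of degree one. Repeated deletion of pendant edges leaves the largest core $H^\circ\subset H$. By rotation invariance, the score of a pendant edge is independent of the family of the other scores in $H$. Independence of this kind also underlies the Poisson approximation in [4].

We use the generalized Hölder inequality of Finner [11] in the form given by Friedgut [12]. Let $F$ be a graph on $\{1,\dots,v\}$, and let $x_f\ge0$ satisfy $\sum_{f\ni i}x_f\ge1$ at each vertex. Then, for functions $y_f\ge0$ on $\mathcal E$,
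$$\sum_\phi\prod_{f\in F}y_f(\phi(f))^{x_f}\le\prod_{f\in F}\Big(2\sum_ey_f(e)\Big)^{x_f},\tag{8}$$
where $\phi$ runs over injections into $\{1,\dots,k\}$. For a core one may take all $x_f=1/2$.

**Step 1: few vectors.** Fix $P\ge1$. Let $m$ be large and consider $v\le m^{1/20}$ vectors. The matrix $R$ of the cosines of their angles has density $\Gamma(m/2)^v\,\Gamma_v(m/2)^{-1}(\det R)^{(m-v-1)/2}$, where $\Gamma_v$ is the multivariate gamma function [16, Sect. 5.1]. Hence the density of their angle scores with respect to the standard Gaussian law is
$$\mathcal K=\frac{(\det R)^{(m-v-1)/2}}{\prod_e(1-R_e^2)^{(m-3)/2}}\;\prod_{i=1}^{v-1}\frac{\Gamma(m/2)}{\Gamma((m-i)/2)}\Big(\frac{\Gamma((m-1)/2)}{\Gamma(m/2)}\Big)^i .$$

Put $\bar z=1+\max_e|z_e|$ and $\Omega=\{\bar z\le m^{1/20}\}$. On $\Omega$ we have $|\operatorname{tr}(R-\mathrm I)^l|\le(Chv\bar z)^l$. Expand $\log\mathcal K$ by the logarithmic series, Stirling's series and Proposition 1. The multiples of $m\sum R_e^2$ cancel, and so do those of $\log m$. This leaves
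$$\log\mathcal K=\sum_{1\le j<P}h^j\ell_j(z)+O\big(h^P(v\bar z)^{P+2}\big),$$
with polynomials satisfying $|\ell_j|\le C(v\bar z)^{j+2}$. Since $h(v\bar z)^3\le1$ on $\Omega$, exponentiation gives
$$\mathcal K=\sum_{j<P}h^jc_j^{(v)}+O\big(h^P(v\bar z)^{3P}\big)\quad\text{on }\Omega,\tag{9}$$
where the polynomials $c_j^{(v)}$ satisfy $|c_j^{(v)}|\le C(v\bar z)^{3j}$ everywhere.

**Step 2: the polynomials.** Write $c_j^{(v)}=\sum_{\mathbf l}\hat c_j(\mathbf l)\,\mathrm{He}_{\mathbf l}$, where $\mathrm{He}_{\mathbf l}=\prod_e\mathrm{He}_{l_e}(z_e)$ is a product of Chebyshev–Hermite polynomials. For fixed $v$, (9) and the normality of each score give
$$\mathbb E\,\mathrm{He}_{\mathbf l}(\zeta)=\mathbf l!\sum_{j<P}h^j\hat c_j(\mathbf l)+O(h^P).$$
So $\hat c_j(\mathbf l)$ depends neither on $v$ nor on the labelling of the vertices. It vanishes unless $|\mathbf l|\le3j$ and the support of $\mathbf l$ is a core. Also $\hat c_j(\mathbf 0)=0$ for $j\ge1$.

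Define $c_j=\sum\hat c_j(\mathbf l)\mathrm{He}_{\mathbf l}$ on all $k$ vertices. Integrating out the edges not contained in a given set of $v$ vertices returns $c_j^{(v)}$. Only finitely many isomorphism types of $\mathbf l$ occur, so (8) yields
$$\sum_{\mathbf l}|\hat c_j(\mathbf l)|\prod_{e:\,l_e\ge1}|x_{l_e}(e)|\le C\Big(1+\max_{1\le l\le3j}\|x_l\|_2\Big)^{3j}\tag{10}$$
for any arrays $x_l$ on $\mathcal E$.

Let $\mu_0$ be the standard Gaussian law on $\mathbb R^{\mathcal E}$, and let $d\mu_j=c_j\,d\mu_0$. Put $q_e=\mathbb P(G_e\notin B_e)$ and $Q=\sum q_e$. For $l\ge1$, the integrals of $\mathrm{He}_l\,\varphi$ over $B_e$ and over its complement have modulus at most $\sqrt{l!\,q_e}$. Hence
$$|\mu_j(B)|\le C(1+Q)^{3j}e^{-Q}\le Ce^{-Q/2}.\tag{11}$$
In particular, the proposition holds for bounded $m$.

**Step 3: inclusion and exclusion.** Let $m$ be large and suppose first that $Q\le p\log m+1$. Take
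$$P=6p,\qquad J=\lceil6p\log m\rceil,\qquad\mu=\sum_{j<P}h^j\mu_j.$$
Let $\lambda$ be the law of $(\zeta_e)$. Put $V_H=\{z_e\notin B_e\text{ for all }e\in H\}$ and $q^H=\prod_{e\in H}q_e$. Independence of pendant edges and Step 2 show that
$$(\lambda-\mu)(V_H)=q^{H\setminus H^\circ}\,(\lambda-\mu)(V_{H^\circ}).\tag{12}$$

Let $\sum'$ run over nonempty cores with at most $J$ edges. Such cores have at most $J$ vertices and fall into at most $2^{J^2}$ types. With $\Lambda=2^{J^2}(1+2Q)^J$ we claim that
$${\sum}'(q^H)^{1-1/J^2}\le Ce^Q,\qquad{\sum}'\lambda(V_H)^{J/(J+1)}\le\Lambda.\tag{13}$$
We have $\sum'q^H\le e^Q$, and $\sum'(q^H)^{1/2}\le\Lambda$ by (8). Hölder's inequality gives the first bound, because $\Lambda^{2/J^2}\le C$.

For the second bound, fix a type with $v$ vertices. For each vertex $i$ choose a maximal forest $F_i$ in it that contains two edges at $i$. Scores on a forest are independent, so $\lambda(V_H)\le q^{F_i}$. Therefore
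$$\lambda(V_H)^{J/(J+1)}\le\lambda(V_H)^{v/(v+1)}\le\prod_fq_f^{x_f},\qquad x_f=\frac{\#\{i:f\in F_i\}}{v+1}.$$
Every vertex has degree at least one in each forest and at least two in one of them. So (8) applies and proves the claim.

Now apply (9) to the vertices of a core $H$ in $\sum'$. Outside $\Omega$ we have $h\bar z^{10}\ge1$, so the sum in (9) is $O(h^P(v\bar z)^{13P})$ there. The norm of $\bar z$ in $L^{13PJ^2}(\mu_0)$ is at most $CJ$. Thus
$$\begin{aligned}|(\lambda-\mu)(V_H)|&\le Ch^P\int_{V_H}(v\bar z)^{13P}d\mu_0+\lambda(V_H\setminus\Omega)\\ &\le Ch^PJ^{26P}(q^H)^{1-1/J^2}+\lambda(V_H)^{J/(J+1)}\big(J^2e^{-m^{1/10}/4}\big)^{1/(J+1)}.\end{aligned}$$
The last factor, multiplied by $\Lambda$, decays faster than every power of $m$. By (12) and (13),
$$\sum_{|H|\le J}|(\lambda-\mu)(V_H)|\le Ch^PJ^{26P}e^{2Q}\le Ch^p.$$
By (10), $\sum_H2^{|H|}|\mu(V_H)|\le C(1+Q)^{3P}e^{2Q}$, so
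$$\sum_{|H|\ge J}|\mu(V_H)|\le C2^{-J}e^{3Q}\le Ch^p.$$
Bonferroni's inequalities give
$$\Big|\lambda(B)-\sum_{|H|<J}(-1)^{|H|}\lambda(V_H)\Big|\le\sum_{|H|=J}\lambda(V_H),$$
whereas $\mu(B)=\sum_H(-1)^{|H|}\mu(V_H)$. Consequently $|\lambda(B)-\mu(B)|\le Ch^p$.

If $Q>p\log m+1$, replace factors $B_e$ by $\mathbb R$, one at a time, until $Q$ lies in $[p\log m,p\log m+1]$. The enlarged set has $\lambda$-measure $O(h^p)$, by the case just proved and (11). So $\lambda(B)=O(h^p)$, and $\mu(B)=O(h^p)$ by (11). Finally, (11) allows us to drop the terms with $p\le j<P$. ∎

### 7.3 Stability of the Correction Terms

Call a Borel set $D\subset\mathbb R^d$ *admissible* if its section at each fixed $(z_1,\dots,z_k)$ is a product set. The preimages of a rectangle under $\Xi$ and $\Pi_p$ are admissible.

**Lemma 1.** *For admissible $D,D'$ and real $m\ge1$, we have $|\mathbb E[\mathbf 1_D(\mathbf G)K_p(\mathbf G,m)]|\le C$ and*
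$$\big|\mathbb E[(\mathbf 1_D-\mathbf 1_{D'})(\mathbf G)K_p(\mathbf G,m)]\big|\le C\,\mathbb P(\mathbf G\in D\triangle D')+Ch^p.$$

*Proof.* Condition on $G_1,\dots,G_k$. The first bound follows from (11). The second is trivial for $p=1$. Let $p\ge2$. Since $hx^{1-1/p}\le x+h^p$, it suffices to prove, for product sets and $j\ge1$, that
$$|\mu_j(B)-\mu_j(B')|\le C\mu_0(B\triangle B')^{1-1/p}.\tag{14}$$
By comparison with $B\cap B'$, we may assume that $B'\subset B$ and $\beta=\mu_0(B)>0$. Write $\mu_0(B')=(1-\kappa)\beta$ and $\delta=1/(6jp)$.

For $1\le l\le3j$ put $x_l(e)=\mathbb E[\mathrm{He}_l(G_e)\mid G_e\in B_e]$. The conditional $L^{1/\delta}$ norm of $\mathrm{He}_l(G_e)$ is at most $C\beta^{-\delta}$. Treating $q_e\le1/2$ and $q_e>1/2$ separately, we get $|x_l(e)|\le C\beta^{-\delta}\sqrt{q_e}$. As $Q\le\log(1/\beta)$, this gives $\|x_l\|_2\le C\beta^{-2\delta}$. Moreover,
$$\mu_j(B)=\beta\sum_{\mathbf l}\hat c_j(\mathbf l)\prod_{e:\,l_e\ge1}x_{l_e}(e).\tag{15}$$
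By (10), $|\mu_j(B)|\le C\mu_0(B)^{1-1/p}$, and likewise for $B'$. This settles the case $\kappa\ge1/2$.

If $\kappa<1/2$, the numbers $\kappa_e=\mathbb P(G_e\notin B_e'\mid G_e\in B_e)$ satisfy $\kappa_e<1/2$ and $\sum\kappa_e\le2\kappa$. Define $x_l'$ from $B'$. Hölder's inequality gives $|x_l(e)-x_l'(e)|\le C\beta^{-\delta}\kappa_e^{1-\delta}$, whence $\|x_l-x_l'\|_2\le C\beta^{-\delta}\kappa^{1-\delta}$. Replace the factors in (15) one at a time and apply (8) to each type. The total change is at most $C\beta^{1-1/p}\kappa^{1-\delta}$, which proves (14). ∎

### 7.4 Proof of Proposition 3

Fix a rectangle $A$ and put $A_m=(m/g_n)^\gamma A$. Choose a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_M\chi(m/M)=1$, where $M$ runs over the powers of two. Set
$$R_M=\sum_{m\ge1}\chi(m/M)\,\mathbb P(N_n=m)\,\mathbb P(\sqrt m\,\mathbf Z_m\in A_m)-\int_1^\infty\chi(m/M)\,w_{n,p}(m)\,\nu_{m,p}(A_m)\,dm.$$
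We prove that
$$|R_M|\le C\omega(M/g_n)\min\{1,L_\gamma/M\}^{p/2}.\tag{16}$$
Summation over $M$ then gives the proposition.

Lemma 1 gives $|R_M|\le C\omega(M/g_n)$. We may therefore assume that $\varepsilon=\sqrt{L/M}$ is below a small constant. Put $\tau=\sqrt{L/\varepsilon}$ and $\mathcal C=[-\tau,\tau]^d$. Then
$$\tau^2/M=\varepsilon,\qquad\mathbb P(\mathbf G\notin\mathcal C)\le2k^2e^{-L/(2\varepsilon)}\le C\varepsilon^p.$$

**Step 1: thresholds.** Describe $A_m$ by constraints $\pm x_a\le b_\sigma(m)$, indexed by $\sigma=(a,\pm)$, where $b_\sigma(m)=b_\sigma(M)(m/M)^\gamma$. On $\mathcal C$ the coordinates of $\Xi$ and $\Pi_p$ have modulus at most $2\tau$. We may thus truncate each $b_\sigma(M)$ to $[-5\tau,5\tau]$ without changing either preimage within $\mathcal C$.

Let $m$ be complex and within $M/10$ of $[M/2,2M]$. Let the length variables be complex with $|z_i|\le10\tau$. For $|z_a|\le100\tau$, the coordinate $(\Pi_p)_a$ differs from $\pi_{a,0}$ by $O(\sqrt\varepsilon\,\bar z_a)$, and the gradients differ by $O(\sqrt\varepsilon)$. By Rouché's theorem, the equation $\pm(\Pi_p)_a=b_\sigma(m)$ has a unique solution $\pm z_a=t_\sigma$ in this disc. The solution is holomorphic, and it is real for real arguments. For a length it depends only on $m$, and $|t_\sigma|\le9\tau$. For a pair $\{i,j\}$ it may also depend on $z_i,z_j$. Implicit differentiation gives
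$$|t_\sigma|\le C\tau,\qquad|\partial_mt_\sigma|\le C\tau/M,\qquad|\nabla_zt_\sigma|\le C.\tag{17}$$

For real arguments put $\alpha_\sigma=(z_i^2+z_j^2)^{1/2}$ for a pair and $\alpha_\sigma=0$ for a length. Let $v_\sigma=(1+t_\sigma^2+\alpha_\sigma^2)^{1/2}$, and let $\kappa_a\in\{1,2^{-1/2}\}$ be the coefficient of $z_a$ in $\pi_{a,0}$. The defining equation and its derivative in $m$ give
$$\kappa_at_\sigma=b_\sigma+O(\alpha_\sigma+\sqrt\varepsilon\,v_\sigma),\qquad\kappa_a\,m\,\partial_mt_\sigma=\gamma b_\sigma+O(\sqrt\varepsilon\,v_\sigma).\tag{18}$$

For $|u|\le1$ define
$$t_\sigma^u=t_\sigma+uC_0h^pv_\sigma^{p+1},\qquad D_m^u=\{z:\pm z_a\le t_\sigma^u\text{ for all }\sigma\}.$$
The length constraints are imposed first, so that the pair thresholds are defined. The sets $D_m^u$ are admissible, and $D_m^0=\{\Pi_p\in A_m\}$ within $\mathcal C$.

On $\mathcal C$, the difference $\pm(\Pi_p)_a-b_\sigma$ equals $\pm z_a-t_\sigma$ times a factor of at least $1/2$. By (3),
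$$|\Xi_a-(\Pi_p)_a|\le Ch^pv_\sigma^{p+1}+\tfrac14|\pm z_a-t_\sigma|.$$
Hence, for a large constant $C_0$,
$$D_m^{-1}\subset\{\Xi\in A_m\}\subset D_m^1\quad\text{within }\mathcal C.\tag{19}$$

**Step 2: averaging over the dimension.** We show that
$$\sum_{M/2\le m\le2M}\mathbb P\big(\mathbf G\in\mathcal C\cap D_m^1\setminus D_m^{-1}\big)\le CM(L_\gamma/M)^{p/2}.\tag{20}$$
Treat the length constraints and the pair constraints as two groups. For the second group, condition on $G_i=z_i$, $i\le k$. All expectations in this step are restricted to $\max_i|G_i|\le\tau$. The constraints of one group hold with conditional probability
$$P^u=\prod_a\big(1-\bar\Phi(t^u_{a,+})-\bar\Phi(t^u_{a,-})\big)_+ .$$
It is enough to bound $\mathbb E\sum_m\partial_uP^u$ by the right side of (20), uniformly in $u$.

Fix $u$. Since $h^pv_\sigma^p\le C\sqrt\varepsilon$, relations (17) and (18) remain true for $t_\sigma^u$, and $v_\sigma$ changes by at most a factor of two when it is computed from $t_\sigma^u$. We use these new quantities and omit the superscript. With $Q=\sum_\sigma\bar\Phi(t_\sigma)$, summed over the group,
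$$\partial_uP^u\le Ch^pe^{-Q}\sum_\sigma v_\sigma^{p+1}\varphi(t_\sigma).\tag{21}$$
We have $v_\sigma^{p+1}\varphi(t_\sigma)\le Ce^{-v_\sigma^2/8}e^{\alpha_\sigma^2/4}$ and $\mathbb Ee^{\alpha_\sigma^2/4}\le2$. So the terms with $v_\sigma>4\sqrt L$ contribute at most $Ch^pk^2e^{-2L}\le Ch^p$ to the mean of (21). The remaining terms contribute at most $C\varepsilon^pLQe^{-Q}\le C\varepsilon^pL$, because $\varphi(t)\le C(1+|t|)\bar\Phi(t)$. This proves (20) for $\gamma=0$.

Let $\gamma=\pm1/2$ and put $S=e^{-Q/2}\sum_\sigma v_\sigma\varphi(t_\sigma)$. By (17), each of $v_\sigma$, $\varphi(t_\sigma)$ and $\bar\Phi(t_\sigma)$ changes by at most a factor of two when $m$ moves by at most one. The remaining terms of (21) are therefore bounded by $C\varepsilon^p\int_m^{m+1}S$. It suffices to prove
$$\mathbb E\int_{M/2}^{2M+1}S\,\frac{dm}m\le C.\tag{22}$$

By (18), $t_\sigma\le C(1+b_\sigma^++\alpha_\sigma)$. Hence, for some $C_1$,
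$$\bar\Phi(t_\sigma)\ge c\,\eta_\sigma e^{-C_1\alpha_\sigma^2},\qquad\eta_\sigma=e^{-C_1(b_\sigma^+)^2}.$$
The weights $\eta_\sigma$ are non-random, so $U=\sum\eta_\sigma e^{\alpha_\sigma^2/4}/\sum\eta_\sigma$ satisfies $U\ge1$ and $\mathbb EU\le2$. Jensen's inequality gives $Q\ge cU^{-4C_1}\sum\eta_\sigma$. Thus $\eta_\sigma e^{\alpha_\sigma^2/4}\le CQU^{4C_1+1}$ for each $\sigma$. Taking logarithms,
$$\alpha_\sigma\le C(b_\sigma^++\lambda),\qquad\text{where }\lambda=(1+Q+\log U)^{1/2}.$$
There are two cases.

- If $b_\sigma\ge\lambda$, then (18) gives $v_\sigma\le Cb_\sigma$. For small $\varepsilon$ it follows that $\gamma m\,\partial_mt_\sigma\ge cv_\sigma$.
- If $b_\sigma<\lambda$, then $\alpha_\sigma\le C\lambda$ and $t_\sigma\le C\lambda$. So $v_\sigma\varphi(t_\sigma)\le C\lambda^2\bar\Phi(t_\sigma)$, while $|m\,\partial_mt_\sigma|\le Cv_\sigma$.

In both cases, with one constant $C_2$,
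$$v_\sigma\varphi(t_\sigma)\le C_2\gamma m\,\varphi(t_\sigma)\,\partial_mt_\sigma+C\lambda^2\bar\Phi(t_\sigma).$$
Summing over $\sigma$ and multiplying by $e^{-Q/2}$, we obtain
$$S\le2C_2\gamma m\,\partial_me^{-Q/2}+C(1+\log U).$$
The first term has a bounded integral against $dm/m$, and the second has bounded mean. This proves (22), and hence (20).

**Step 3: from the sum to the integral.** Return to $u=0$ and put $\Theta(m)=\mathbb E[\mathbf 1_{D_m^0}(\mathbf G)K_p(\mathbf G,m)]$. We claim that
$$|\Theta^{(l)}(m_0)|\le C\varepsilon^l,\qquad0\le l\le p,\quad M/2\le m_0\le2M.\tag{23}$$
Write $\Theta$ as an iterated integral with limits $-t_{a,-}$ and $t_{a,+}$, with the length variables outermost. This extends $\Theta$ holomorphically to the disc $|m-m_0|\le c/\varepsilon$. By Cauchy's estimate, it is enough to bound $\Theta$ on this disc.

Integrate each $z_i$ along its real interval for $m_0$, with a straight segment attached at each end. By (17), these segments have length at most $Cc/\tau$. Compare a point $z$ of the resulting contour with a point $z^0$ of the real box whose coordinates are within $Cc/\tau$ of those of $z$. Every threshold at $(m,z)$ is then within $C'c/\tau$ of its real value $t$ at $(m_0,z^0)$.

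For small $c$, the integral of $|\varphi|$ along a segment of this length starting at $t$ is at most $Cc\,\varphi(t)/\tau\le\bar\Phi(t)/2$. The integral of $|\mathrm{He}_l\,\varphi|$ is at most $C\bar\Phi(t)^{1/2}$. Put $q_a=\bar\Phi(t_{a,+})+\bar\Phi(t_{a,-})\le1$, evaluated at $(m_0,z^0)$. Between the complex limits of a pair we get
$$\Big|\int\varphi\Big|\le1-q_e/2,\qquad\Big|\int\mathrm{He}_l\,\varphi\Big|\le C\sqrt{q_e}\quad(l\ge1).$$
By (10), the integral over all pair variables has modulus at most $C(1+\sum q_e)^{3p}e^{-\sum q_e/2}\le C$. The outer contour has absolute Gaussian mass at most $\prod_i(1-q_i/2)\le1$. This proves (23).

Let $F(m)=\chi(m/M)w_{n,p}(m)\Theta(m)$. By Lemma 1, the integral in $R_M$ equals $\int F+O(\omega(M/g_n)\varepsilon^p)$. In the sum, apply Assumption A, then Proposition 2 conditionally on the lengths, and then Lemma 1 with (19) and (20). The sum becomes
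$$\sum_mF(m)+O\big(\omega(M/g_n)(L_\gamma/M)^{p/2}\big).$$
Since $F$ has compact support and $1/M\le\varepsilon$, the Euler–Maclaurin formula and (23) give
$$\Big|\sum_mF(m)-\int F\Big|\le C\int|F^{(p)}|\le C\omega(M/g_n)\,\varepsilon^p.$$
This proves (16). ∎

### 7.5 Proof of Theorems 1 and 2

By Proposition 3, we need only check Assumption A.

In (5), $t$ lies in $[0,1/(r+1)]$. On this interval $\beta$ is smooth and positive, and $\beta(0)=r$. The $l$-th derivative in $t$ of the third factor is therefore $O((1+y)^le^{-cy})$. Taylor's formula and Stirling's series bound the remainder by $Cm^{-p/2}y^r(1+y)^Ce^{-cy}$. Each $f_j$ is a polynomial times $y^re^{-ry}$. So Assumption A holds with the given $r$.

In (6), $\beta_1$ and $\beta_2$ are smooth and positive on $[0,1/2]$, and both equal $s$ at zero. For $l\ge1$, the $l$-th derivatives in $t$ of the exponentials are $O((y^{-1}+y^{-l})e^{-c/y})$. Each $f_j$ is $e^{-s/y}$ times a polynomial in $1/y$ without constant term. Taylor's formula covers $m\ge2$, and $\mathbb P(N_n=1)=(1+s)^{-n}$. So Assumption A holds for every $r>0$, and we take $r=p$. ∎

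### 7.6 Proof of Theorem 3

(i) Sufficiency follows from Theorems 1 and 2. Suppose that the growth condition fails. Pass to a subsequence and constrain only some of the lengths. We may then assume that $L/g_n\to\delta$ if $\gamma=\pm1/2$, or $L^3/g_n\to\delta$ if $\gamma=0$, with $0<\delta<\infty$. Let $T^*$ be the largest length coordinate of $\mathbf T_n$, and let $G^*=\max_iG_i$.

Let $\gamma=\pm1/2$. Cramér's theorem for $\chi^2_m$ gives $\mathbb P(Z_i>u)=e^{-m(I(u)+o(1))}$ for $u>0$, with $I$ as in Sect. 7.1. If $m/g_n\to y>0$, then $\max_iZ_i$ tends in probability to the positive root $u(y)$ of $I(u)=\delta/y$. Hence $T^*/\sqrt{2L}$ converges in law to
$$Y^{-\gamma}\,u(Y)\big/\sqrt{2I(u(Y))}.$$
This exceeds $Y^{-\gamma}$ almost surely, because $I(u)<u^2/2$ for $u>0$. Under $\Psi_{n,1}$ the limit is $Y^{-\gamma}$. So $\Delta_{n,1}\not\to0$.

Let $\gamma=0$. By (3) and (4), $T^*$ can be represented as
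$$G^*+(G^*)^2/(6\sqrt{2N_n})+o_{\mathbb P}(L^{-1/2}),$$
with $G^*$ independent of $N_n$. After centring and multiplication by $\sqrt{2L}$, $G^*$ has a Gumbel limit. The limit for $T^*$ is shifted by the positive variable $\sqrt{\delta/Y}/3$. Again $\Delta_{n,1}\not\to0$.

(ii) Only the lower bound remains. For $\xi\in C_c^1(0,\infty)$ put $F(x)=\xi(\max_{i\le k}x_i/\sqrt{2L})$. This function is an integral of indicators of rectangles against $-\xi'(t)\,dt$. Hence
$$\mathcal R=\mathbb EF(\mathbf T_n)-\int F\,d\Psi_{n,p}$$
satisfies $|\mathcal R|\le\|\xi'\|_1\Delta_{n,p}$, and (16) applies to its dyadic parts. Since $r>p/2$, the parts with $M/g_n\notin[1/K,K]$ contribute at most $\eta_K(L/g_n)^{p/2}$, where $\eta_K\to0$ as $K\to\infty$.

On the other parts, (16) with $p+1$ allows us to replace the true law by $\Psi_{n,p+1}$ at a cost of $o((L/n)^{p/2})$. The factors $K_p$ and $K_{p+1}$ integrate to one, because $F$ involves only lengths. Replacing $w_{n,p+1}$ by $w_{n,p}$ costs $O(n^{-p/2})$, which is negligible since $L\to\infty$.

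Let $a_p$ be the coefficient of $z^{p+1}$ in $\pi_{i,p}$. By Sect. 2, $a_p\ne0$ for $p\le3$. We have $G^*/\sqrt{2L}\to1$ in probability, and all moments of $\max_i|G_i|/\sqrt L$ are bounded. For $m=g_ny$ and large $n$, the length coordinates of $\Pi_p$ and $\Pi_{p+1}$ increase on $[-2\sqrt L,2\sqrt L]$. The mean value theorem now gives, uniformly for $y$ in compact subsets of $(0,\infty)$,
$$\Big(\frac{g_n}{2L}\Big)^{p/2}\,\mathbb E\big[F(y^{-\gamma}\Pi_{p+1}(\mathbf G,m))-F(y^{-\gamma}\Pi_p(\mathbf G,m))\big]\to a_p\,y^{-\gamma-p/2}\,\xi'(y^{-\gamma}).$$
Letting first $n$ and then $K$ tend to infinity, we obtain
$$\Big(\frac{g_n}{2L}\Big)^{p/2}\mathcal R\to a_p\int_0^\infty y^{-\gamma-p/2}\,\xi'(y^{-\gamma})\,f_0(y)\,\frac{dy}y .$$
Since $y^{-p/2}f_0(y)$ is not constant, the limit is non-zero for a suitable $\xi$. ∎

## References

1. Aronow, P.M., Lopatto, P.: Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067 (2026)
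2. Bening, V.E., Galieva, N.K., Korolev, V.Y.: Asymptotic expansions for the distribution functions of statistics constructed from samples with random sizes [in Russian]. Inf. Appl. **7**(2), 75–83 (2013)
3. Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z.: Testing for high-dimensional geometry in random graphs. Random Struct. Algorithms **49**, 503–532 (2016)
4. Cai, T., Fan, J., Jiang, T.: Distributions of angles in random packing on spheres. J. Mach. Learn. Res. **14**, 1837–1864 (2013)
5. Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y.: Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474 (2026)
6. Christoph, G., Monakhov, M.M., Ulyanov, V.V.: Second-order Chebyshev–Edgeworth and Cornish–Fisher expansions for distributions of statistics constructed from samples with random sizes. J. Math. Sci. **244**, 811–839 (2020)
7. Christoph, G., Ulyanov, V.V.: Second order expansions for high-dimension low-sample-size data statistics in random setting. Mathematics **8**, 1151 (2020)
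8. Christoph, G., Ulyanov, V.V.: Random dimension low sample size asymptotics. In: Shiryaev, A.N., et al. (eds.) ICSM-5 2020. PROMS, vol. 371, pp. 215–228. Springer (2021)
9. Christoph, G., Ulyanov, V.V.: Second order Chebyshev–Edgeworth-type approximations for statistics based on random size samples. Mathematics **11**, 1848 (2023)
10. Fang, X., Koike, Y.: High-dimensional central limit theorems by Stein's method. Ann. Appl. Probab. **31**, 1660–1686 (2021)
11. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. **20**, 1893–1901 (1992)
12. Friedgut, E.: Hypergraphs, entropy, and inequalities. Am. Math. Mon. **111**, 749–760 (2004)
13. Hall, P., Marron, J.S., Neeman, A.: Geometric representation of high dimension, low sample size data. J. R. Stat. Soc. Ser. B **67**, 427–444 (2005)
14. Heiny, J., Kleemann, C.: Maximum interpoint distance of high-dimensional random vectors. arXiv:2302.06965 (2023)
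15. Koike, Y.: High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006 (2024, revised 2026)
16. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)
17. Temme, N.M.: Asymptotic inversion of incomplete gamma functions. Math. Comp. **58**, 755–764 (1992)
18. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. Preprint, arXiv:2612.50355
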